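\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ST}{\ensuremath{\mathrm{ST}_k (s)}}
\newcommand{\code}[1]{\langle #1 \rangle}

\begin{document}

\title{Inverting the Schindler Transform in Streaming Models,
with an Application to Rotor Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inverting the Schindler Transform in Streaming Models}
\institute{}
\maketitle

\begin{abstract}
The Schindler Transform (ST) sorts a string's characters by their contexts of length $k$.  One sort suffices to compute it, but Gagie left open how to invert it in the StreamSort and Read-Write models.  For a string of length $n$ over a constant-size alphabet, with $N$ distinct contexts, we show how to invert the ST in either model with \(O (\log n)\) bits of memory, tapes of \(O (n)\) words and \((N \log n)^{O (1)}\) passes.  This is polylogarithmic when \(k = O (\log \log n)\).  We then show that inverting the ST is logspace-equivalent to evaluating comparator circuits, and that no deterministic algorithm with polylogarithmic memory and passes handles contexts of length up to \(\omega (\log \log n)\), unless comparator circuits of size $m$ can be evaluated in \(O (m^\delta)\) space for every \(\delta > 0\).  Our upper bound rests on an algorithm that recovers any character from rank queries to the ST in \((N \log n)^{O (1)}\) time.  The same algorithm finds the state of a rotor walk on any directed graph after $t$ steps in time polynomial in the graph's size and \(\log t\), and it solves the problem ARRIVAL in polynomial time.
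\end{abstract}

\section{Introduction} \label{sec:intro}

A transform used for compression is only as useful as its inverse.  The Burrows-Wheeler Transform~\cite{BW94} (BWT) sorts a string's characters by their entire contexts.  The Schindler Transform~\cite{Sch97} (ST) compares only $k$ characters of context and leaves ties in their original order.  This makes the ST the easier of the two to compute, and it still lets us compress in terms of the $k$th-order empirical entropy.  We ask what the shortcut costs the decoder, in three models:
\begin{description}
\item[1. RAM:] We have random-access memory, and we see the transformed string through rank queries, each of which counts the occurrences of a character in a prefix.  We want part of the original string without decoding the rest.
\item[2. StreamSort:] In this model, due to Ruhl~\cite{Ruh03} and Aggarwal et al.~\cite{ADRR04}, we have a small memory and one tape of records.  A pass either scans and rewrites the tape, lengthening it by at most a constant factor, or sorts the records using comparisons that fit in memory.
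\item[3. Read-Write:] In this model, due to Grohe and Schweikardt~\cite{GS05}, we have a small memory and a constant number of tapes, but no sorting primitive.  A pass ends whenever a head changes direction.
\end{description}

Gagie~\cite{Gag07} showed that, with logarithmic memory and polylogarithmic passes, we can compute the ST for \(k = O (\log n)\) in the StreamSort model and both compute and invert the BWT in the Read-Write model (see also~\cite{Gag12}).  He left open how to invert the ST in either model.  In the BWT we can find each character's successor by counting, so inversion reduces to list ranking.  In the ST a character tells us only which context comes next; which of that context's characters comes next depends on how often the context has occurred so far.  The usual inversion algorithms~\cite{Sch97,NZC08,Kuf09} therefore start at one end of the string and decode it a character at a time.  We show that the decoder can instead start anywhere, at a cost polynomial in \(\log n\) and the number $N$ of distinct contexts.  For constant-size alphabets, it follows that polylogarithmic memory and passes suffice when \(k = O (\log \log n)\).  We also show that this range cannot be extended for deterministic algorithms, assuming comparator circuits of size $m$ cannot be evaluated in \(O (m^\delta)\) space for some \(\delta > 0\).

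Decoding the ST amounts to following a walk that leaves each vertex by the next edge on a fixed list.  When the lists are periodic this is a rotor walk.  Deciding whether a rotor walk ever reaches a given vertex is the problem ARRIVAL, which Dohrau et al.~\cite{DGKMW17} placed in \(\mathrm{NP} \cap \mathrm{coNP}\), asking whether it is in P.  The best earlier bound we know of for general graphs on $N$ vertices is \(2^{O (\sqrt{N} \log N)}\) time, due to G\"{a}rtner, Haslebacher and Hoang~\cite{GHH21}.  Haslebacher~\cite{Has25} reduced ARRIVAL to approximating the fixed point of an $\ell_1$-contraction, and Haslebacher et al.~\cite{HLSW25} showed that such fixed points can be approximated with polynomially many queries, although their algorithm does not run in polynomial time.  Our first step is Haslebacher's reduction, stated for arbitrary lists.  We also use two classical tools: monotone pivoting for piecewise-linear systems (cf.~\cite{Kat65,Cha70}) and Clarkson's reweighting technique~\cite{Cla95}.  The new step, which connects them, is Lemma~\ref{lem:collision}: if we coarsen the lists and the solution changes, then in some list the new and old solutions lie in the same coarse block.

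Section~\ref{sec:prelims} gives definitions and describes the walk.  In Section~\ref{sec:RAM} we show how to find its state after any number of steps in \((N \log n)^{O (1)}\) time, and deduce that ARRIVAL is in P.  In Section~\ref{sec:streams} we invert the ST in the StreamSort model, either with \(O (\log n)\) bits of memory and \((N \log n)^{O (1)}\) passes, or with \((N \log n)^{O (1)}\) bits of memory and \(O (N \log n)\) passes.  Both algorithms use tapes of \(O (n)\) words, and both work in the Read-Write model with an \(O (\log n)\)-factor more passes.  We have not tried to optimize the exponents.  In Section~\ref{sec:lower} we prove the equivalence with comparator circuits and the conditional lower bound.

\section{Preliminaries} \label{sec:prelims}

Let \(s = s_1 \cdots s_n\) be a string whose alphabet has constant size $\sigma$, and let \(1 \leq k \leq n\).  All algorithms are deterministic and are given $n$ and $k$.  A word has \(\Theta (\log n)\) bits.  We compare vectors coordinatewise and write \(\| \cdot \|\) for the $\ell_1$-norm.

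Following~\cite{Gag07}, we append a character \(s_{n + 1} = \#\) smaller than all the others, and we take indices modulo \(n + 1\).  The \emph{context} of $s_i$ is \(s_{i - 1} \cdots s_{i - k}\), and \(L = \ST\) is the result of stably sorting \(s_1, \ldots, s_{n + 1}\) by context.  For example, with spaces between contexts,
\[\mathrm{ST}_1 (\mathrm{abracadabra}) = \mathrm{a \ \ bcdb\# \ \ rr \ \ a \ \ a \ \ aa}\,.\]
The contexts containing $\#$ are those of \(s_1, \ldots, s_k\) and are all different, so the number $N$ of distinct contexts satisfies \(k < N \leq \sigma^k + k\).

We call the positions of $L$ \emph{rows} and write \(c (j)\) for the context of the character in row $j$.  Let \(c' (j)\) be \(L [j]\) followed by the first \(k - 1\) characters of \(c (j)\); this is the context of that character's successor in $s$.  It is well known that the contexts can be recovered from $L$~\cite{Sch97,NZC08}.

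\begin{lemma} \label{lem:contexts}
Let \(\psi (j)\) be the row that comes $j$th when we stably sort the rows by their characters.  Then \(c (j) = L [\psi (j)]\, L [\psi^2 (j)] \cdots L [\psi^k (j)]\).
\end{lemma}

\begin{proof}
Every character is the successor of exactly one other, so the strings \(c' (j)\) and the strings \(c (j)\) form the same multiset.  Since \(c (1) \leq \cdots \leq c (n + 1)\), stably sorting the rows by their characters puts the strings \(c' (j)\) in order.  Therefore \(c (j) = c' (\psi (j))\), and we apply this identity $k$ times. \qed
\end{proof}

Thus, we can compute any character of any \(c (j)\) from $L$ in logarithmic space.  With rank queries we can evaluate $\psi$ by binary search.  With further binary searches we can find all $N$ contexts and their intervals of rows in \((N \log n)^{O (1)}\) time.

A \emph{list system} consists of a set $V$ of $N$ vertices, a start vertex and, for each \(v \in V\), a list of \(n_v \geq 0\) \emph{entries}, each of which names a vertex.  Its \emph{length} is \(n = \sum_v n_v\), which we assume is at least 2.  Its \emph{walk} begins at the start vertex.  In each step the walk reads the first unread entry of the current vertex's list and moves to the vertex named there; it stops when there is no such entry.  The walk's \emph{state} consists of the current vertex and the number of entries read from each list.  For \(0 \leq j \leq n_v\), let \(R_v (j)\) be the vector, indexed by $V$, that counts how often each vertex is named in the first $j$ entries of $v$'s list.  A \emph{rank query} to a list system returns \(R_v (j)\).  We assume the start vertex and the numbers $n_v$ are given explicitly.

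The ST defines a list system of length $n$, essentially the context graph in~\cite{Kuf09}.  The vertices are the contexts, and the start vertex is the only context that begins with $\#$.  The list for $w$ consists of the rows $j$ with \(c (j) = w\), and row $j$ names \(c' (j)\).  We omit the row holding $\#$, which is the last in its interval.  Because the ST's sort is stable, the walk's $i$th step reads the row holding $s_i$, for \(1 \leq i \leq n\).  Once we know the intervals, we can answer a rank query to this system with \(O (\sigma)\) rank queries to $L$.

A \emph{comparator circuit} consists of wires, each given an input bit, and a sequence of gates, each of which replaces the bits on two specified wires by their maximum and minimum.  Its size is the number of wires plus the number of gates.  The decision problems that reduce in logarithmic space to evaluating such circuits form the class CC.  Stable marriage and lexicographically first maximal matching are complete for CC, which is conjectured to be incomparable with NC~\cite{MS92,CFL14}.

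\section{The RAM model} \label{sec:RAM}

Fix any list system; its walk need not read every entry.  Let \(x^*_v\) be the total number of visits the walk makes to $v$, counting both the initial visit and the one at which it stops.  Our first goal is to compute $x^*$.  We begin by replacing the walker with a fluid that slowly evaporates, as in~\cite{Has25}.

Extend $R_v$ to all real \(z \geq 0\) by interpolating linearly between consecutive integers and setting \(R_v (z) = R_v (n_v)\) for \(z \geq n_v\).  Then
\begin{equation} \label{eq:monotone}
\mbox{\(R_v (z)\) is nondecreasing in $z$, and its coordinates sum to \(\min (z, n_v)\).}
\end{equation}
When one vector dominates another, the distance between them is the difference of their coordinate sums.  Hence \(\| R_v (z) - R_v (z') \| \leq |z - z'|\).  Let $b$ be the unit vector for the start vertex, let \(\gamma = 1 - 1 / (n + 1)^2\) and, for \(x \geq 0\), let
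\[T (x) = b + \gamma \sum_{v \in V} R_v (x_v)\,.\]
Since \(\| T (x) - T (x') \| \leq \gamma \| x - x' \|\), the map $T$ has a unique fixed point, which we call $y$.

\begin{lemma} \label{lem:fluid}
For every vertex $v$, we have \(x^*_v = \lceil y_v \rceil\).
\end{lemma}

\begin{proof}
Let \(U (x) = b + \sum_v R_v (x_v)\).  If $x$ counts the walk's first $i$ visits, then \(U (x)\) counts the initial visit and the visits caused by the entries read during those $i$.  That is, \(U (x)\) counts the first \(i + 1\) visits, or all of them if there are fewer.  There are at most \(n + 1\) visits, so \(U^i (0) \leq U^{n + 1} (0) = x^*\) for all $i$.

Both maps are monotone and \(T \leq U\), so the vectors \(T^i (0)\) increase to $y$ and \(T^{n + 1} (0) \leq y \leq x^*\).  For any \(x, x' \geq 0\),
\[\| U (x) - T (x') \| \leq \| U (x) - U (x') \| + \| U (x') - T (x') \| \leq \| x - x' \| + (1 - \gamma) n\,.\]
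Applying this \(n + 1\) times gives \(\| x^* - y \| \leq \| x^* - T^{n + 1} (0) \| \leq n / (n + 1) < 1\). \qed
\end{proof}

We cannot afford to iterate $T$, so we coarsen it.  A \emph{partition} cuts each list into \emph{blocks} of consecutive entries.  We identify the block containing entries \(p + 1, \ldots, q\) with the real interval \([p, q]\), and we add a last block \([n_v, \infty)\) for each list.  A block is \emph{coarse} if it contains more than one entry; the last block contains none and is not coarse.

Given a partition, let $\hat{R}_v$ agree with $R_v$ at the blocks' endpoints, be affine on each bounded block, and be constant on the last.  Then $\hat{R}_v$ also satisfies~(\ref{eq:monotone}), and it differs from $R_v$ only in the interiors of coarse blocks.  Let $\hat{y}$ be the unique nonnegative solution of \(x = b + \gamma \sum_v \hat{R}_v (x_v)\).  We can find $\hat{y}$ by pouring the fluid in gradually, since no coordinate then enters a block twice.

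\begin{lemma} \label{lem:pivot}
Given a partition with $M$ blocks in total and the values of the functions $R_v$ at their endpoints, we can compute $\hat{y}$ exactly with \((M \log n)^{O (1)}\) bit operations.
\end{lemma}

\begin{proof}
For \(0 \leq \alpha \leq 1\), let \(x (\alpha)\) be the unique nonnegative solution of \(x = \alpha b + \gamma \sum_v \hat{R}_v (x_v)\).  Thus \(x (0) = 0\) and \(x (1) = \hat{y}\).  We maintain a value $\alpha$ and one current block from each list, such that \(x (\alpha)\) lies in the box that is the product of the current blocks.  We start with \(\alpha = 0\) and the first block of each list.

On the current box, \(\sum_v \hat{R}_v (x_v) = P x + d\) for some vector $d$ and some nonnegative matrix $P$ whose columns sum to at most 1.  Therefore \((I - \gamma P)^{- 1} = \sum_{i \geq 0} (\gamma P)^i\) exists and is nonnegative.  The function
\[z (\beta) = (I - \gamma P)^{- 1} (\beta b + \gamma d)\]
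is affine and nondecreasing in $\beta$, and \(z (\alpha) = x (\alpha)\).  Let $\beta$ be the largest value in \([\alpha, 1]\) for which \(z (\beta)\) is in the box.  By uniqueness, \(z (\beta) = x (\beta)\), so if \(\beta = 1\) then we are done.  Otherwise some coordinate of \(z (\beta)\) is at the right endpoint of its current block.  We replace that block by the next one in its list, set \(\alpha = \beta\) and repeat.

Every repetition but the last advances in some list, so there are at most $M$ of them.  In each, $z$ and $\beta$ are determined by the current box alone, so the numbers' sizes do not accumulate.  The entries of $P$ and $d$ are sums of at most \(N \leq M\) rationals of \(O (\log n)\) bits each.  Hence we can compute $z$ and $\beta$ by exact Gaussian elimination with \((M \log n)^{O (1)}\) bit operations. \qed
\end{proof}

Because $\gamma$ is so close to 1, most coordinates of $\hat{y}$ may be far from those of $y$.  The next lemma shows that a wrong answer must nevertheless point to the right coarse block in at least one list.

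\begin{lemma} \label{lem:collision}
For any partition, either \(\hat{y} = y\), or there is a vertex $v$ such that $\hat{y}_v$ and $y_v$ lie in the interior of the same coarse block.
\end{lemma}

\begin{proof}
Suppose there is no such vertex, and consider any $v$.  If some endpoint $p$ satisfies \(\hat{y}_v \leq p \leq y_v\), then
\[\hat{R}_v (\hat{y}_v) \leq \hat{R}_v (p) = R_v (p) \leq R_v (y_v)\,.\]
If some endpoint satisfies \(y_v \leq p \leq \hat{y}_v\), then the reverse inequalities hold.  Otherwise $\hat{y}_v$ and $y_v$ lie in the interior of one block; that block is not coarse, so \(\hat{R}_v = R_v\) on it.

In each case one of the vectors \(\hat{R}_v (\hat{y}_v)\) and \(R_v (y_v)\) dominates the other.  By~(\ref{eq:monotone}), the distance between them is at most \(|\hat{y}_v - y_v|\).  Therefore
\[\| \hat{y} - y \| \leq \gamma \sum_{v \in V} \| \hat{R}_v (\hat{y}_v) - R_v (y_v) \| \leq \gamma \| \hat{y} - y \|\]
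and, since \(\gamma < 1\), we have \(\hat{y} = y\). \qed
\end{proof}

We do not know which list is the right one, so we refine all of them around $\hat{y}$.  Weights, used as in Clarkson's algorithm, let us show that one useful refinement outweighs \(N - 1\) useless ones.

\begin{theorem} \label{thm:visits}
For any list system of length $n$ on $N$ vertices, we can compute $x^*$ with \(O (N \log n)\) rounds of \(O (N^2)\) rank queries each, and \((N \log n)^{O (1)}\) bit operations.
\end{theorem}

\begin{proof}
We give every entry a weight, initially 1, and write $W_v$ for the current total weight of $v$'s list.  We repeat the following steps.
\begin{enumerate}
\item Cut each list into blocks from left to right.  Each block is as long as possible subject to weighing at most \(W_v / (3 N)\), except that an entry heavier than this forms a block by itself.
\item Query the blocks' endpoints and compute $\hat{y}$ by Lemma~\ref{lem:pivot}.
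\item Evaluate \(T (\hat{y})\), using at most two more queries per list.  If \(T (\hat{y}) = \hat{y}\), then round the coordinates of $\hat{y}$ up and return them.
\item For every $v$ such that $\hat{y}_v$ is in the interior of a coarse block, double the weights of the entries in that block.
\end{enumerate}
If we return, then \(\hat{y} = y\) and the answer is correct by Lemma~\ref{lem:fluid}.

To bound the number of iterations, let $V'$ be the set of vertices with \(0 < y_v \leq n_v\).  For \(v \in V'\), call the \(\lceil y_v \rceil\)th entry of $v$'s list its \emph{target}.  Whenever we reach step~4 we have \(\hat{y} \neq y\).  By Lemma~\ref{lem:collision}, some block we double has $y_v$ in its interior, and so contains a target.  Thus, the product of the targets' weights at least doubles.  On the other hand, a coarse block weighs at most \(W_v / (3 N)\), so each $W_v$ grows by a factor of at most \(1 + 1 / (3 N)\).  After $i$ executions of step~4, therefore,
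\[2^i \leq \prod_{v \in V'} W_v \leq n^N \left( 1 + \frac{1}{3 N} \right)^{N i} \leq n^N e^{i / 3} \leq n^N 2^{i / 2}\,,\]
which implies \(i \leq 2 N \log_2 n\).

It remains to bound the cost of an iteration.  Any two consecutive blocks formed in step~1 together weigh more than \(W_v / (3 N)\), so each list has at most \(6 N\) blocks and \(M \leq 6 N^2\).  After $i$ iterations each list's weights form at most \(2 i + 1\) runs of equal integers, none larger than $2^i$, and we store only these runs.  We can then compute the weight of any interval, and find each endpoint by binary search, with \((N \log n)^{O (1)}\) bit operations. \qed
\end{proof}

For the ST the final counts are no secret, since the walk reads every entry.  We can stop the walk wherever we like, however, by shortening one list.

\begin{theorem} \label{thm:access}
Given rank queries to any list system of length $n$ on $N$ vertices whose walk takes at least $t$ steps, we can find the walk's state after $t$ steps with \((N \log n)^{O (1)}\) queries and bit operations.  In particular, in the RAM model with constant-time rank queries to \ST, we can recover any $\ell$ consecutive characters of $s$ in \((N \log n)^{O (1)} + O (\ell)\) time.
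\end{theorem}

\begin{proof}
Consider the $j$th entry of $v$'s list.  Delete it and all later entries of that list, and apply Theorem~\ref{thm:visits} to obtain the new walk's visit counts $x$.  (If fewer than two entries remain, we simply follow the walk.)  The two walks agree until the $j$th visit to $v$, if there is one, at which point the new walk stops.  If \(x_v < j\), then the original walk never reads the entry.  Otherwise it reads the entry in step \(\sum_u x_u\), after which it has read exactly $x_u$ entries from each list $u$.

The entries of a list are read in order, so a binary search in each list finds the entry read in step $t$, and with it the state.  For the ST, we first find the contexts and their intervals by Lemma~\ref{lem:contexts}.  We then find the state just before the desired characters and follow the walk for $\ell$ steps, each of which takes constant time. \qed
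\end{proof}

Notice that Theorem~\ref{thm:access} needs no help from the encoder, such as sampled positions.  Nor does it need the lists to be written out, so they can be exponentially long.

In a \emph{rotor walk}, each vertex of a directed multigraph has a nonempty sequence of outgoing edges, which the walk uses cyclically on its successive visits.  In ARRIVAL, each vertex has two outgoing edges, and we must decide whether the rotor walk from a given origin ever reaches a given destination.

\begin{corollary} \label{cor:arrival}
We can find a rotor walk's position after $t$ steps, and the number of times it has used each edge, in time polynomial in the graph's size and \(\log t\).  Moreover, ARRIVAL is in \(\mathrm{P}\).
\end{corollary}

\begin{proof}
Give each vertex the first $t$ terms of its periodic sequence as its list.  We can answer a rank query by dividing by the period, so Theorem~\ref{thm:access} gives the first claim.

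An instance of ARRIVAL on $N$ vertices has \(N 2^N\) configurations.  A walk that reaches the destination does so without repeating one, and hence in fewer than \(N 2^N\) steps.  Give the destination an empty list, and give every other vertex the first \(N 2^N\) terms of its sequence.  The answer is yes if and only if the destination's coordinate in $x^*$ is positive.  Since \(\log n = O (N)\), Theorem~\ref{thm:visits} takes \(N^{O (1)}\) time. \qed
\end{proof}

\section{The StreamSort and Read-Write models} \label{sec:streams}

Since we can start decoding anywhere, we can decode many short pieces of $s$ at once and let them share each pass.  We use the standard simulation of parallel algorithms by sorting (cf.~\cite{Ruh03,ADRR04}).  As in~\cite{Gag07}, we first spend \(O (\log \log n)\) passes padding the input so that each character occupies a constant number of words.

\begin{theorem} \label{thm:small memory}
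In the StreamSort model with \(O (\log n)\) bits of memory, a tape of \(O (n)\) words and \((N \log n)^{O (1)}\) passes, we can recover $s$ from \ST.
\end{theorem}

\begin{proof}
We first describe an algorithm for a parallel RAM with concurrent reads.  By prefix sums, we build a table of \(O (n)\) words that answers rank queries to $L$.  One processor then computes $N$ by finding the contexts' intervals one after another, comparing contexts a character at a time with Lemma~\ref{lem:contexts}.  Choose \(\tau = (N \log n)^{O (1)}\) large enough that recovering $\tau$ consecutive characters by Theorem~\ref{thm:access} takes \(O (\tau)\) time and words of space.

If \(\tau < n\), then each of \(\lceil n / \tau \rceil\) processors recovers its own piece of at most $\tau$ characters.  If \(\tau \geq n\), then one processor follows the whole walk: after reading row $j$, it marks that row and scans for the first unmarked row with context \(c' (j)\).  This takes \(n^{O (1)} \leq \tau^{O (1)}\) time.  In both cases we use \(O (n)\) processors, \(O (n)\) words and \((N \log n)^{O (1)}\) steps.

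To simulate this algorithm, we keep one record on the tape for each memory cell and one for each processor's registers.  For a read, we sort by address so that each cell comes just before the processors requesting it, and copy the values in one scan.  For a write we do the same, with the processor before the cell.  Each step thus takes \(O (1)\) passes and \(O (1)\) words of memory.  Finally, we sort the recovered characters by position. \qed
\end{proof}

If the memory is large enough for the linear algebra, then we need passes only for the rounds of queries.

\begin{theorem} \label{thm:large memory}
In the StreamSort model with \((N \log n)^{O (1)}\) bits of memory, a tape of \(O (n)\) words and \(O (N \log n)\) passes, we can recover $s$ from \ST.
\end{theorem}

\begin{proof}
For a character $a$ and a string $w$ with \(|w| < k\), the number of rows whose contexts start with \(a w\) is the number of copies of $a$ in the rows whose contexts start with $w$.  Given the intervals for the contexts' prefixes of one length, therefore, one scan gives the intervals for the next length.  After \(k < N\) scans we have all the contexts and their intervals in memory.

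Let \(B = (N \log n)^{O (1)}\), with \(B > N\), bound the number of words used by one run of the algorithm of Theorem~\ref{thm:visits}, including a round of queries and their answers.  We mark every $B$th entry of each list.  For each marked entry we start a run in which its list is cut off just before it.  There are at most \(n / B\) runs, so their workspaces fit on the tape.

In one scan we load each workspace in turn, advance its run to the next round of queries, and write it back.  We then sort the queries into $L$ by position, answer them in one scan, and sort the answers back to their workspaces.  After \(O (N \log n)\) passes we know the walk's state just before each marked entry is read.  We call these states and the initial state \emph{checkpoints}.  A checkpoint's \emph{time} is the total number of entries read before it.

For each checkpoint we write $N$ records, giving its time and its position in each list.  We sort these into $L$ by list and position, breaking ties by time.  In one scan we label each entry with the latest checkpoint at which it is still unread, and then we sort by label.  The entries with a given label are those read between two consecutive checkpoints, or after the last.  Only the first of them to be read can be marked, so they include at most $B$ entries from each list.  We load each such group into memory and follow the walk through it, starting from its marked entry or, for the first group, from the start vertex. \qed
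\end{proof}

With a constant number of tapes we can merge-sort \(O (n)\) records in \(O (\log n)\) passes, so both algorithms carry over to the Read-Write model.  Recalling that \(N \leq \sigma^k + k\), we obtain the following.

\begin{corollary} \label{cor:short}
Theorems~\ref{thm:small memory} and~\ref{thm:large memory} hold in the Read-Write model with an \(O (\log n)\)-factor more passes.  For \(k = O (\log \log n)\), we can recover $s$ from \ST\ in either model with \(O (\log n)\) bits of memory, tapes of \(O (n)\) words and \(\log^{O (1)} n\) passes.
\end{corollary}

\section{Lower bounds for long contexts} \label{sec:lower}

We now give evidence that a polynomial dependence on $N$ is unavoidable.  It is known that particles moving through switches can simulate comparators: Moore and Machta~\cite{MM00} used this idea for diffusion-limited aggregation, and Manuell~\cite{Man21} for ARRIVAL.  We need in addition to turn such a walk into a binary string whose ST we can write down without knowing the string itself.

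\begin{lemma} \label{lem:hard}
For a comparator circuit of size $m$ with a given input, there are \(k = O (\log m)\) and \(n_0 = O (m \log m)\) with the following property.  For any \(n \geq n_0\), we can compute \ST\ in \(O (\log n)\) space, where $s$ is a binary string of length $n$ from which we can read the circuit's outputs in \(O (\log n)\) space.
\end{lemma}

\begin{proof}
We build a graph with one vertex for each gate and a start vertex $z$.  The gates divide the wires into segments, and each segment becomes an edge; a wire's first segment leaves $z$ and its last enters $z$.  A gate's list consists of the edge carrying its maximum, followed by the edge carrying its minimum.  The list for $z$ consists of the first segments of the wires with input 1, followed by those of the wires with input 0.

The walk cannot stop at a gate, because each gate has two incoming and two outgoing edges.  Hence it makes one excursion from $z$ for each wire.  After $j$ excursions, each gate has had as many outgoing edges used as incoming ones, and the edge for its maximum is used first.  By induction over the gates, the used edges are exactly the segments that carry 1 when the input has 1s on the first $j$ wires in $z$'s list and 0s elsewhere.  It follows that the whole walk \(v_0, e_1, v_1, \ldots, e_r, v_r\), where \(v_0 = v_r = z\), uses all \(r \leq 2 m\) edges.  It also follows that, if the actual input contains $j$ 1s, then a wire's output is 1 if and only if its last segment is used in the first $j$ excursions.

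We number the vertices and edges with \(h = O (\log m)\) bits each.  To the vertex or edge $x$ with number \(b_1 \cdots b_h\) we give the codeword
\[\code{x} = a\ 0\,1\,1\,0\ b_1\,0\ b_2\,0 \cdots b_h\,0\]
of length \(\ell = 2 h + 5\), where the \emph{type} $a$ is 0 for a vertex and 1 for an edge.  In a concatenation of codewords, 11 occurs only as the third and fourth bits of a codeword.  Let \(k = 2 \ell\), let \(n_0 = (3 r + 2) \ell\) and let
\[s = \code{v_0} \code{v_0}\ \code{e_1} \code{v_1} \code{v_1}\ \code{e_2} \code{v_2} \code{v_2} \cdots \code{e_r} \code{v_r} \code{v_r}\ 0^{n - n_0}\,.\]
We can read the walk, and hence the outputs, from $s$ in \(O (\log n)\) space.

To compute \ST, we must stably sort a sequence of pairs, each consisting of a context and a character.  The first $k$ pairs and the last \(n - n_0 + 1\) do not depend on the walk, because it starts and ends at $z$.  The others form one group for each edge $e$.  If $e$ goes from $u$ to $v$, then its group consists of the last \(3 \ell\) characters of
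\[\code{u} \code{u} \code{e} \code{v} \code{v}\,,\]
each paired with the \emph{window} of \(2 \ell\) characters before it (reversed, to form its context).  We know every group, but not the groups' order.  We claim that any order consistent with the lists gives the same result.

Exactly two codewords start in any window, and the first of them is complete.  The occurrences of 11 show where they start, so the window's contents determine its alignment, both their types and the first codeword.  If the window starts after $p$ characters of the string displayed above, then there are four cases:
\begin{enumerate}
\item if \(p = 0\), the window is exactly \(\code{u} \code{u}\);
\item if \(0 < p \leq \ell\), the types are vertex and edge, and the first codeword is \(\code{u}\);
\item if \(\ell < p \leq 2 \ell\), the types are edge and vertex, and the first codeword is \(\code{e}\);
\item if \(2 \ell < p < 3 \ell\), both types are vertex, the first codeword is \(\code{v}\) and the second is incomplete.
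\end{enumerate}
Equal windows therefore fall in the same case and have the same $p$.  In the first three cases they come from edges leaving the same vertex, so their relative order is given by that vertex's list.  In the fourth case they are all followed by the same bit of \(\code{v}\), so their order does not matter.  This proves the claim.

We can thus generate the groups list by list, in \(O (\log n)\) space.  We sort in the same space by counting, for each pair, how many pairs should precede it. \qed
\end{proof}

The converse reduction also holds, so comparator circuits capture the difficulty of inverting the ST exactly.  Here a reduction maps an instance of one problem to an instance of the other, and then maps the answer back.

\begin{theorem} \label{thm:complete}
Inverting the ST and computing the outputs of a comparator circuit reduce to each other in logarithmic space.  This remains true if we consider only binary strings and \(k = O (\log n)\).
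\end{theorem}

\begin{proof}
Lemma~\ref{lem:hard} gives one direction.  For the other, we build the ST's list system in logarithmic space with Lemma~\ref{lem:contexts}.  We create a wire with input 0 for each entry and define a \emph{stage} as follows.  For each vertex $v$, we take the wires standing for the entries that name $v$, together with a new wire with input 1 if $v$ is the start vertex.  There are at least $n_v$ of these, since the walk reads every entry.  We sort them into decreasing order with comparators.  In the next stage, the first $n_v$ of them stand for the entries of $v$'s list.

Suppose that before a stage the 1s mark the first \(i - 1\) entries read, where \(i \leq n\).  Then the number of 1s sorted for $v$ is the number of times $v$ occurs among the first $i$ visits, so after the stage the 1s mark the first $i$ entries read.  We place circuits with \(0, 1, \ldots, n\) stages side by side.  We can write them down in logarithmic space, tracing each wire back through the stages to identify it.  The row holding $s_i$ is the entry marked by the circuit with $i$ stages but not by the one with \(i - 1\). \qed
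\end{proof}

A few passes with a small memory can be simulated in small space, however long the tapes are (cf.~\cite{HS08}).  This gives us a conditional converse to Corollary~\ref{cor:short}.

\begin{theorem} \label{thm:lower}
Suppose a deterministic algorithm in the StreamSort or Read-Write model, with \(\log^{O (1)} n\) bits of memory and passes, recovers $s$ from \ST\ for every binary $s$ and every \(k \leq \kappa (n)\).  If \(\kappa (n) = \omega (\log \log n)\), then comparator circuits of size $m$ can be evaluated in \(O (m^\delta)\) space for every \(\delta > 0\).  If \(\kappa (n) = \Omega (\log n)\), then they can be evaluated in \(\log^{O (1)} m\) space.
\end{theorem}

\begin{proof}
Suppose the algorithm uses \(S \geq \log n\) bits of memory and $p$ passes.  Each pass multiplies the total length of the tapes by at most \(2^{O (S)}\).  In the StreamSort model this holds by definition.  In the Read-Write model it holds because, within a pass, at most \(2^{O (S)}\) steps can go by without some head advancing over a cell used in an earlier pass; otherwise the memory and scanned symbols would repeat and the pass would never end.  Positions on the tapes therefore have \(O (S p)\) bits.

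Given access to the configuration before a pass, we can compute any symbol of the configuration after it in \(O (S p)\) space, either by replaying the pass or, for a sort, by counting.  Recomputing symbols whenever we need them, we can simulate the whole algorithm in \(O (S p^2)\) space.  By Lemma~\ref{lem:hard}, there is then a constant $c$ such that we can evaluate a circuit of size $m$ in \(O (\log^c n)\) space, for any \(n \geq n_0\) with \(\kappa (n) \geq k\), where \(k = O (\log m)\).

If \(\kappa (n) = \omega (\log \log n)\), then for rational \(\delta > 0\) we take \(n = 2^{\lceil m^{\delta / c} \rceil}\).  This gives \(\kappa (n) = \omega (\log m)\), so both conditions hold for all sufficiently large $m$, and we use \(O (m^\delta)\) space.  If \(\kappa (n) = \Omega (\log n)\), then we take $n$ to be a sufficiently large constant power of $m$. \qed
\end{proof}

The assumptions needed to turn Theorem~\ref{thm:lower} into a lower bound concern space, and they are stronger than the usual conjecture that CC is not contained in NC.  Some assumption is necessary at present, however.  Anything computable in logarithmic space is computable with \(O (\log n)\) passes in the Read-Write model~\cite{HS08}, and the ST can be inverted in polynomial time.  An unconditional proof that polylogarithmic memory and passes do not suffice would therefore separate logarithmic space from polynomial time.

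\end{document}
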